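# When Is Minimal Clustering Modification Tractable? Finite Feedback Languages and Split Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that you like a clustering but want each pair of clusters to be a prescribed distance apart on each feature, and you wish to move as few points as possible. Which tables of distances can be handled efficiently? We show that one minimum cut, computable in almost linear time for a fixed table, suffices when the table is Robinsonian. Every other table that separates each pair of clusters on at least two features is NP-hard to approximate within some constant factor. This follows from a classification of minimal modification for every fixed number of clusters and every finite constraint language. Unless P = NP, a language is tractable exactly when the sets of points that can stay in place always form the antichains of a partial order. This condition can be tested in polynomial time from the tables of the constraints. We also determine which finite languages admit a constant-factor approximation.

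## Introduction

Imagine a clinic that has sorted its patients into four care groups. The doctors are mostly satisfied, but they want clearer boundaries. Groups 1 and 4 should be ten years apart in age, groups 1 and 2 need only be one year apart, and similar requests are made for blood pressure. Each reassignment disrupts someone's care, so the clinic wants the fewest reassignments that meet all the requests.

This is an instance of **minimal clustering modification** (MCM), introduced by Kuo et al. (2017). They model MCM by constraint programming and justify that choice by proving that feasibility under diameter bounds is NP-complete. Their Table 1 also lists *splits*, given as one lower bound for each pair of clusters and each feature, but they do not analyze them.

Feasibility says nothing about splits, since putting all points in one cluster meets every request. Any difficulty must come from minimality. We therefore ask which split tables, and more generally which kinds of constraints, allow a *minimal* modification to be found efficiently. Let Γ be a finite set of relations on the cluster labels [k] = {1, …, k}.

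**Problem 1. MCM(Γ).**
*Input:* A set P of n points, an initial clustering Π: P → [k], and constraints R(p₁, …, p_s) with R ∈ Γ.
*Output:* A clustering φ: P → [k] that satisfies the constraints and minimizes the number of points with φ(p) ≠ Π(p), or a report that none is feasible.

As in the basic model of Kuo et al., clusters may become empty. Our results are the following.

- For every finite Γ, either MCM(Γ) is a maximum antichain problem, or it is NP-hard to approximate within some constant factor (Theorem (1)).
- Which case holds can be decided in polynomial time (Theorem (2)).
- Unless P = NP, a constant-factor approximation exists exactly when Γ has a near-unanimity polymorphism (Theorem (3)).
- Robinsonian split tables on f features reduce to a minimum cut with O(nk²f) arcs (Theorem (4)). Among tables that separate each pair of clusters on at least two features, all others are NP-hard (Theorem (5)).

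After reviewing earlier work, we define the feedback and state the theorems. We then give the cut formulation and three examples. The remaining proofs are in the Appendix.

## Related Work

**Nearest solutions.** For k = 2, Problem 1 is the Boolean nearest solution problem. Behrisch et al. (2019) classify its approximability, building on Khanna et al. (2001). We extend their polynomial-time and constant-factor boundaries to every k. We do not extend their finer division of the remaining cases.

**Minimum cost homomorphisms.** The closest work is that of Takhanov (2010), who classifies the problem in which every point has an arbitrary cost for every label. If Γ contains equality, such costs can be simulated, and his theorem gives an algebraic criterion for solving MCM(Γ) exactly. Without equality the two problems have different tractable cases (Example #2). His proof uses majority operations, odd cycles in an auxiliary graph, edge subdivision and perfect graphs. Our state graph and chain reduction adapt these ideas to a setting where a point cannot be restricted to a chosen list of labels.

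For a connected reflexive graph, the arbitrary-cost problem is polynomial for proper interval graphs and NP-hard otherwise (Gutin et al. 2008). This is the precedent for our Robinsonian condition.

**Valued constraints.** Tagging each label with an initial cluster turns MCM(Γ) into a valued constraint problem. The bare fact that it is either polynomial or NP-hard therefore follows from Kolmogorov, Krokhin, and Rolínek (2017), together with Bulatov (2017) and Zhuk (2020). We add the antichain description, a polynomial-time test for it, and an approximation gap in every other case. Our proofs do not use those theorems.

**Approximation.** Near-unanimity is necessary for constant-factor approximation in related problems (Dalmau, Krokhin, and Manokaran 2018; DeHaan, Huang, and Lee 2025). The latter paper shows that, under the Unique Games Conjecture, it is not sufficient for arbitrary costs (see also Kozik and Živný 2026). For counting moves we show that it is sufficient. The same condition appears in testing closeness to a solution (Chen, Valeriote, and Yoshida 2016).

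**Monotone relabeling.** Independent sets in comparability graphs have been used to relabel data into a monotone classification (Rademaker, De Baets, and De Meyer 2012). Theorem (1) shows that this method solves every tractable case of Problem 1, unless P = NP.

## Types of Feedback

We study two ways of stating feedback.

- **Feedback languages.** The user imposes relations from a fixed finite set Γ on tuples of points, with repeated points allowed. Examples are MUST-LINK (equality), CANNOT-LINK, and "at least one of these three points belongs to cluster 2".
- **Split tables.** For each feature t ∈ [f], the user supplies a symmetric k × k matrix S_t of nonnegative rationals with zero diagonal. Points in clusters a and b must differ by at least S_t[a,b] on feature t.

Constraints of unbounded arity, such as bounds on cluster sizes, are outside the scope of this paper.

## Complexity of Modification Under a Feedback Language

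A clustering φ **keeps** p if φ(p) = Π(p). A set of points is **keepable** if some feasible clustering keeps all of them. A point p is **active** if {p} is keepable. A **conflict** is an inclusion-minimal set that is not keepable. Let h(Γ) be the supremum of the sizes of conflicts over all instances of MCM(Γ).

Call Γ **orderable** if every feasible instance has a partial order on its active points whose antichains are exactly the keepable sets. An orderable language has h(Γ) ≤ 2.

**Exact solution.** Orderability is the only source of tractability.

**Theorem (1).** *Let Γ be a finite language. If Γ is orderable, then MCM(Γ) is solvable in polynomial time. Otherwise there is γ > 1 such that MCM(Γ) is NP-hard to approximate within γ.*

In the orderable case, Dilworth's theorem gives a certificate of minimality. The least number of moves in a feasible instance equals n minus the least number of chains covering the active points.

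**Recognizing the tractable languages.** A *polymorphism* of Γ is an operation on [k] that, applied coordinatewise to tuples of any R ∈ Γ, returns a tuple of R. An operation of arity at least three is *near-unanimity* (NU) if it returns a whenever at most one argument differs from a. A ternary NU operation is a *majority* operation.

A **gadget** is a set of Γ-constraints with a list of *distinct* points called terminals. It *accepts* a tuple of labels if some feasible clustering gives the terminals those labels, and *rejects* the tuple otherwise.

The **state graph** of Γ has vertex set [k]³, with loops allowed. States (a,u,w) and (a′,u′,w′) are adjacent if some gadget

$$\text{accepts } (a,u'),\ (u,a'),\ (w,w') \quad\text{and rejects } (a,a').$$

A **twist** is a closed walk of odd length in this graph that visits a state with w = a.

**Theorem (2).** *A finite language is orderable if and only if it has a majority polymorphism and no twist. This can be decided in time polynomial in k and the size of Γ, with relations given as lists of tuples.*

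**Approximation.** Here only the size of conflicts matters. By Lemma 1 in the Appendix, h(Γ) is finite exactly when Γ has an NU polymorphism.

**Theorem (3).** *Let Γ be a finite language. If h(Γ) ≤ h for an integer h ≥ 2, then MCM(Γ) has a polynomial-time h-approximation. If h(Γ) is infinite, then MCM(Γ) is NP-hard to approximate within every constant factor.*

## Complexity of Modification Under Split Constraints

For a table S = (S₁, …, S_f), the problem **Split(S)** is defined as follows.

**Given:** A set of n ≥ k points, a rational n × f feature matrix X, and an initial clustering Π.

**Requirement:** Move the fewest points to obtain a clustering φ with |X[p,t] − X[q,t]| ≥ S_t[φ(p),φ(q)] for all points p, q and all features t.

Following the terminology of seriation (Robinson 1951), call S **Robinsonian** if one renumbering of the clusters gives

$$S_t[a,c]\ \ge\ \max\{S_t[a,b],\,S_t[b,c]\}\qquad\text{for all } a<b<c \text{ and all } t. \tag{1}$$

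This is a condition on the table alone. The clusters need not appear in this order along any feature.

**Theorem (4).** *Suppose that S is Robinsonian, with k, f and S part of the input. Then Split(S) reduces, in O(nf log n + nk²f) arithmetic operations, to one minimum cut in a network with O(nk²f) arcs. It can therefore be solved in randomized time (nk²f)^{1+o(1)}.*

For the converse, let Γ_S consist of the relations

$$R_{t,\theta}=\{(a,b): S_t[a,b]\le\theta\},$$

where t is a feature and θ is an entry of S_t.

**Theorem (5).** *Fix a table S in which every pair of distinct clusters has a positive entry on at least two features.*

*(a) If S is not Robinsonian, then Γ_S is not orderable, and Split(S) is NP-hard to approximate within some γ > 1.*

*(b) If Γ_S has an NU polymorphism, then Split(S) has a constant-factor approximation. Otherwise it is NP-hard to approximate within every constant factor.*

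## Minimum Cut Formulation

This section proves Theorem (4). The layered network is a standard device (Ishikawa 2003; Gutin et al. 2008).

### Ordering the Clusters

An ordering satisfies (1) exactly when every set {b : S_t[a,b] ≤ S_t[a,c]} is an interval (Mirkin and Rodin 1984). Indeed, (1) says that rows are nondecreasing away from the diagonal, which makes these sets intervals. Conversely, the set contains a and c, so if it is an interval it contains every b between them.

There are k²f such sets. The consecutive-ones algorithm of Booth and Lueker (1976) therefore finds an ordering in O(k³f) time. From now on assume (1).

### Encoding the Objective and the Splits

**Objective.** Create nodes (p,c) for 1 ≤ c ≤ k+1. Identify all (p,1) with the source and all (p,k+1) with the sink. The arc (p,c) → (p,c+1) has capacity 0 if c = Π(p) and capacity 1 otherwise. Its reverse has infinite capacity.

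Finite cuts correspond to clusterings φ, where (p,c) is on the source side exactly when φ(p) ≥ c. The capacity of the cut is the number of moves.

**A direct encoding.** We claim that φ is feasible if and only if, for all t and a < b, and all p, q with |X[p,t] − X[q,t]| < S_t[a,b],

$$\varphi(p)\ge b\ \Longrightarrow\ \varphi(q)\ge a+1. \tag{2}$$

If (2) fails, then φ(q) ≤ a < b ≤ φ(p). By (1), S_t[φ(q),φ(p)] ≥ S_t[a,b], so a split is violated. Conversely, a violated split with φ(q) < φ(p) makes (2) fail for a = φ(q) and b = φ(p).

Each implication is enforced by an infinite arc (p,b) → (q,a+1). This can take quadratically many arcs in n.

**A sparse encoding.** We use the prefix and suffix idea from sliding-window filters (van Herk 1992). Fix t and a < b with s = S_t[a,b] > 0, and divide the t-axis into cells [ℓs, (ℓ+1)s). In sorted order, the points at distance less than s from p consist of its whole cell, a suffix of the preceding cell and a prefix of the following cell.

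For each q, add a prefix node with infinite arcs to (q,a+1) and to the prefix node of the preceding point in its cell, if any. Add suffix nodes symmetrically. With at most three infinite arcs, (p,b) now reaches exactly the nodes required by (2) through the new nodes.

Thus every finite cut satisfies (2). Conversely, a clustering satisfying (2) gives a finite cut: put a new node on the source side when it is reachable from some (p,b) on that side through new nodes.

### Size and Running Time

Each triple (t,a,b) adds O(n) arcs, found by a linear scan once the features are sorted. Infinite capacities can be replaced by n+1. A minimum cut with m arcs and polynomially bounded integer capacities can be found in randomized time m^{1+o(1)} (Chen et al. 2022). This proves Theorem (4). ∎

## Examples

### Example #1: Three Tables on Four Clusters

Take two features and a graph H on four clusters. On both features, request a split of 1 between adjacent clusters and 2 between nonadjacent clusters.

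| H | Complexity of Split(S) |
|---|---|
| Path | Exact solution in time n^{1+o(1)} |
| Star | 2-approximable, NP-hard within some γ > 1 |
| Four-cycle | NP-hard within every constant factor |

The path is Robinsonian. The star is not, since in any ordering two leaves lie on the same side of the center. It has a majority polymorphism, which returns the repeated argument if there is one and the center otherwise. The four-cycle with loops has no NU polymorphism (Brewster et al. 2008).

### Example #2: MUST-LINK Can Destroy Tractability

Let k = 5, and let N allow every pair of labels except (1,2), (2,1), (3,4) and (4,3). A set is keepable exactly when it contains no constrained pair violated by Π, since all other points can move to cluster 5. Direct each violated pair from its point in cluster 1 or 3 to its point in cluster 2 or 4. This is a partial order, so {N} is orderable.

Now take two features, each with S_t[1,2] = S_t[3,4] = 2 and all other splits between distinct clusters equal to 1. In an ordering satisfying (1), the first and last clusters have the largest split, so by symmetry they are 1 and 2. The later of clusters 3 and 4 would then need a split of 2 from the first cluster, which it does not have. So S is not Robinsonian.

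The nontrivial relations of Γ_S are N and equality. By Theorems (5) and (1), MCM({N, =}) is NP-hard.

The languages {N} and {N, =} have the same polymorphisms. Hence, unless P = NP, **polymorphisms do not determine the complexity of minimal modification**. They do determine it in the classifications of Behrisch et al. and Takhanov.

### Example #3: The Hypothesis of Theorem (5)

Subtract 1 from all off-diagonal entries in Example #2. The table is still not Robinsonian, but its only nontrivial relation is N, so it is tractable. The positivity assumption therefore cannot be dropped.

The second feature is also needed. With one feature and fixed k, process the points in sorted order and remember the last point assigned to each cluster. These points determine which assignments of the next point are allowed, so dynamic programming solves every table in time n^{O(k)}.

## Conclusions and Future Work

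Unless P = NP, minimal modification under a finite feedback language is tractable precisely when it is an antichain problem. For split tables that separate each pair of clusters on at least two features, the tractable ones are precisely the Robinsonian ones.

We have not classified split tables with arbitrary zero entries on a fixed number of features, nor found the best approximation ratio when h(Γ) is finite. It would also be useful to know which orderable languages remain tractable when cluster sizes are bounded.

## Appendix: Proofs

### Published Results Used

**(F1)** If Γ has an NU polymorphism, feasibility is decidable in polynomial time, even when some points have prescribed labels. For relations of arity at most two with a majority polymorphism, strong 3-consistency decides it, in time polynomial also in k (Feder and Vardi 1998; Jeavons, Cohen, and Cooper 1998). A solution can be found by prescribing labels one at a time.

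**(F2)** The existence of a majority polymorphism is decidable in time polynomial in k and the size of Γ (Feder and Vardi 1998; see Chen and Larose 2017).

**(F3)** A graph has a transitive orientation if and only if it has no odd closed walk x₀, …, x_L = x₀ in which x_{i−1} and x_{i+1} are equal or nonadjacent for every i modulo L (Ghouila-Houri 1962; Gilmore and Hoffman 1964). When one exists, a transitive orientation and a maximum antichain can be found in polynomial time (Golumbic 1980).

**(F4)** Let τ(G) be the vertex cover number of G. For some ε > 0, given a cubic graph G = (V,E) and an integer τ₀ ≤ |V|, it is NP-hard to distinguish τ(G) ≤ τ₀ from τ(G) > τ₀ + ε|V| (Chlebík and Chlebíková 2006). After discarding K₄ components and adjusting τ₀, we may assume that a proper 3-coloring is given, by the algorithmic form of Brooks' theorem (Lovász 1975).

**(F5)** For every δ > 0 there is a finite alphabet Σ for which the following is NP-hard (Raz 1998). Given a bipartite graph without isolated vertices and a map π_e: Σ → Σ for each edge e = (x,y), distinguish whether some labeling σ satisfies π_e(σ_x) = σ_y on all edges, or every labeling does so on at most a δ fraction.

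### Preliminaries

The first lemma is the theorem of Baker and Pixley (1975) in our notation.

**Lemma 1.** *For h ≥ 2, we have h(Γ) ≤ h if and only if Γ has an NU polymorphism of arity h+1.*

*Proof.* Suppose that g is such a polymorphism and that a conflict C contains distinct points p₁, …, p_{h+1}. Choose a feasible φ_i keeping C∖{p_i}. Then g(φ₁, …, φ_{h+1}) is feasible and keeps C, a contradiction.

Conversely, take the points [k]^{h+1}. For every h+1 tuples of a relation R ∈ Γ, written as rows, impose R on the columns. The feasible clusterings are the polymorphisms of arity h+1. Give initial label a to each point with at least h entries equal to a, and label the other points arbitrarily. Any h points of the first kind are kept by some coordinate projection. If h(Γ) ≤ h, the set of all these points contains no conflict, and a clustering keeping it is NU. ∎

Our reductions produce *weighted* instances. In these, moving a point costs a nonnegative integer, and some points are *pinned*, meaning that they must be kept. Let opt be the least cost, or ∞ if there is no solution.

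A problem is **γ-hard** if it is NP-hard to distinguish opt ≤ T from opt > γT on weighted instances. Here the weights and the integer T ≥ 1 are polynomially bounded. When we attach a gadget, its nonterminal points are fresh and have weight zero unless pinned.

**Lemma 2.** *If MCM(Γ) or Split(S) is γ-hard, its unweighted version is NP-hard to approximate within any γ′ with 1 ≤ γ′ < γ.*

*Proof.* Fix η > 0 with (1+η)γ′ < γ, and put M = ⌈n/η⌉. Replace a point of weight w by max(1, Mw) copies, and a pinned point by M(⌈γT⌉+1) copies. Copies inherit the initial label.

For MCM(Γ), impose each constraint on all choices of copies. This has polynomial size because Γ is fixed. For Split(S), copies inherit the coordinates.

If opt ≤ T, give all copies of a point its label in an optimal solution. This is feasible and costs at most MT + n ≤ (1+η)MT.

Conversely, take a feasible clustering with at most γMT moves. Select one copy of each point, choosing a kept copy whenever possible. The selected labels are feasible, keep all pinned points, and have weighted cost at most γT. ∎

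### Conflicts of Size at Least Three

**Lemma 3.** *If h(Γ) ≥ 3, then MCM(Γ) is γ-hard for some γ > 1.*

*Proof.* Take an instance with a conflict containing distinct points p₁, p₂, p₃, with initial labels a₁, a₂, a₃. Make these points terminals and pin the rest of the conflict. This gadget rejects (a₁,a₂,a₃). By minimality of the conflict, it accepts (b₁,a₂,a₃), (a₁,b₂,a₃) and (a₁,a₂,b₃) for some b_i ≠ a_i.

Let G be a 3-colored cubic graph. Each vertex becomes a point of weight 2. Each edge e receives a point s_e of weight 1, whose color is the one missing from the ends of e. Points of color i have initial label a_i. Attach a gadget, in color order, to s_e and the ends of e.

Suppose that a solution moves the vertex set Y, and let e(Y) count the edges inside Y. Exactly |E| − 3|Y| + e(Y) edges miss Y, and for each of them s_e must move. The cost is therefore at least

$$|E|-\bigl(|Y|-e(Y)\bigr)\ \ge\ |E|-\alpha(G),$$

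where α is the independence number. The inequality holds because deleting one end of each edge inside Y leaves an independent set.

For equality, take a maximum independent set Y. Move Y and the points s_e of edges missing Y, sending moved points of color i to b_i. Each gadget has exactly one moved terminal, so this extends to a solution.

Hence opt = |E| − α(G) = |V|/2 + τ(G), and (F4) gives a constant gap. ∎

### Twists

**Lemma 4.** *If Γ has a twist, then Γ is not orderable and MCM(Γ) is γ-hard for some γ > 1.*

*Proof.* Let the twist have odd length L and states (a_ℓ,u_ℓ,w_ℓ), with w₀ = a₀. Let the gadget H_ℓ witness the step from state ℓ to state ℓ+1. Extend these sequences periodically to all integers. Note that u_ℓ ≠ a_ℓ, since H_ℓ accepts (u_ℓ,a_{ℓ+1}) and rejects (a_ℓ,a_{ℓ+1}).

For i < j, let J[i,j] be the chain with points x_i, …, x_j, initial labels Π(x_ℓ) = a_ℓ, and a copy of H_ℓ on each pair (x_ℓ,x_{ℓ+1}). Call (i,j) *open* if j−i is odd and {x_i,x_j} is keepable in J[i,j].

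The labels w_ℓ show that (0,L) is open, whereas no pair (i,i+1) is open. Choose an open pair with j−i least, and shift all indices so that it is (1,j). Then j is even, j ≥ 4, and (2,j−1) is not open. We make no further use of the labels w_ℓ.

*The edge gadget.* Choose an odd multiple q of L with q > j. In J[0,q], mark the points

$$x_0,\ x_1,\ x_2,\ x_{j-1},\ x_j,\ \dots,\ x_q,$$

and rename them z₀, …, z_{2r+1}. An even number of points is skipped, so renaming preserves the parity of indices, and z₄ = x_j.

No feasible clustering keeps two consecutive marked points. For z₂ and z₃ this holds because (2,j−1) is not open. For the other pairs, the gadget between them forbids it.

Thus every feasible clustering moves at least r of the inner points z₁, …, z_{2r}. If it keeps both ends, it moves z₁, z_{2r}, and one point from each of the r−1 pairs between them. It then moves at least r+1 inner points.

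Write (a,u) = (a₀,u₀) = (a_q,u_q). There are three feasible clusterings that move exactly r inner points.

- **φ_even** gives x_ℓ the label a_ℓ for even ℓ and u_ℓ for odd ℓ. Its ends have labels (a,u).
- **φ_odd** does the opposite. Its ends have labels (u,a).
- **φ_mix** uses φ_odd on J[0,1], a clustering witnessing that (1,j) is open on J[1,j], and φ_even on J[j,q]. These agree at x₁ and x_j. Its ends have labels (u,u), and it keeps the r inner points z₁, z₄, z₆, …, z_{2r}.

*Hardness.* Given a cubic graph G, give each vertex initial label a. Replace each edge by a copy of J[0,q] whose ends are the ends of that edge. Vertices and marked points have weight 1, and all other points have weight 0.

A solution that moves the vertex set Y costs at least |Y| + r|E| plus the number of edges missing Y. This is at least τ(G) + r|E|. To attain that value, move a minimum vertex cover to u and use one of the three clusterings on each edge. Hence opt = τ(G) + 3r|V|/2. Since r depends only on Γ, (F4) gives a constant gap.

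*Non-orderability.* Apply the same construction to a triangle. Its marked points form a cycle of odd length 3(2r+1), and no two consecutive points form a keepable set.

Any two points at distance two on the cycle do form a keepable set. If they lie in one chain, use φ_even or φ_odd there, give the third vertex of the triangle label u, and extend to the other two chains. Otherwise they are the two neighbors of a vertex of the triangle, and φ_mix on all three chains keeps them.

In a partial order describing the keepable sets, consecutive points would be comparable and points at distance two incomparable. The comparisons would then alternate in direction around an odd cycle, which is impossible. ∎

**Lemma 5.** *If h(Γ) ≤ 2 and Γ has no twist, then Γ is orderable.*

*Proof.* Given a feasible instance, form its *conflict graph* on the active points by joining each pair that is not keepable. Since h(Γ) ≤ 2, the keepable sets are exactly its independent sets. It suffices to orient this graph transitively.

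If that is impossible, take an odd closed walk x₀, …, x_L = x₀ as in (F3). For each i, choose a feasible φ_i keeping x_{i−1} and x_{i+1}. Also choose a feasible ψ keeping x₀. Put

$$(a_i,u_i,w_i)=\bigl(\Pi(x_i),\ \varphi_i(x_i),\ \psi(x_i)\bigr).$$

Regard the whole instance as a gadget with terminals x_i and x_{i+1}. It accepts (a_i,u_{i+1}) by φ_{i+1}, accepts (u_i,a_{i+1}) by φ_i, and accepts (w_i,w_{i+1}) by ψ. It rejects (a_i,a_{i+1}). As w₀ = a₀, these states form a twist, a contradiction. ∎

### Proof of Theorem (1)

If Γ is orderable, then h(Γ) ≤ 2, and Lemma 1 gives a majority polymorphism. Use (F1) to test feasibility and compute the conflict graph. Use (F3) to orient it and find a maximum antichain, which is a largest keepable set. Use (F1) again to find a feasible clustering keeping that set.

If Γ is not orderable, Lemma 5 shows that h(Γ) ≥ 3 or Γ has a twist. By Lemma 3 or 4, MCM(Γ) is γ-hard for some γ > 1. Apply Lemma 2. ∎

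### Proof of Theorem (2)

The characterization follows from Lemmas 1, 4 and 5. To test it, first apply (F2), and suppose that a majority polymorphism exists.

Lemma 1, applied to a single constraint on distinct points, shows that every relation is the conjunction of its projections onto at most two coordinates. Conversely, each projection is simulated by the original relation with fresh points in the other positions. Replacing Γ by these projections therefore preserves the state graph. It also preserves the majority polymorphism. So assume that all arities are at most two.

Build an instance U on [k]³ × {1,2}. Impose a binary relation R on ((c,i),(c′,i′)) whenever (c_ℓ,c′_ℓ) ∈ R for ℓ = 1,2,3. Treat unary relations in the same way. The two copies of [k]³ keep terminals distinct, which matters when Γ lacks equality.

We claim that (a,u,w) and (a′,u′,w′) are adjacent exactly when U, with terminals

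$$((a,u,w),1)\quad\text{and}\quad((u',a',w'),2),$$

rejects (a,a′). The three coordinate projections show that U accepts the three required pairs. So rejection implies adjacency.

Conversely, let a gadget H witness adjacency, and let φ₁, φ₂, φ₃ realize (a,u′), (u,a′), (w,w′) respectively. Map each point p of H to ((φ₁(p),φ₂(p),φ₃(p)),i), where i = 2 for the second terminal and i = 1 otherwise. This sends constraints to constraints and terminals to terminals. If U accepted (a,a′), composing with this map would show that H does too. This proves the claim.

By (F1), the state graph can now be computed in polynomial time. A twist exists exactly when some state with w = a lies in a nonbipartite component. ∎

### Proof of Theorem (3)

Suppose that h(Γ) ≤ h. By Lemma 1 and (F1), we can test feasibility and list all conflicts in polynomial time. For a feasible instance, choose a maximal family of disjoint conflicts. The remaining points contain no conflict, so we can find a feasible clustering that keeps them. It moves at most h points per chosen conflict, while every solution moves at least one.

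Now suppose that h(Γ) = ∞, and fix γ > 1. We use the exact-cover idea of Lund and Yannakakis (1994). Take Σ from (F5) for some δ < γ⁻², and take a conflict C with at least 2|Σ|k² points.

For each p ∈ C, choose a feasible φ_p keeping C∖{p}. At least 2|Σ| points have the same pair (Π(p),φ_p(p)) = (a,b), and a ≠ b. For 1 ≤ s ≤ 2|Σ|, use s of these points as terminals and pin the rest of C. This gadget rejects (a, …, a) and accepts every tuple obtained from it by changing exactly one entry to b.

Given an instance of (F5) with edge set E, create a point (x,σ) for each vertex x and each σ ∈ Σ. It has initial label a and weight deg(x). For every edge e = (x,y) and every B ⊆ Σ, attach a gadget to the nonempty set

$$\{(x,\sigma):\pi_e(\sigma)\in B\}\ \cup\ \{(y,\sigma):\sigma\notin B\}.$$

If a labeling satisfies all edges, move the points (x,σ_x) to b. Each gadget has exactly one moved terminal, so opt ≤ 2|E|.

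Conversely, take a solution of cost at most 2γ|E|. Let Λ_x be the set of σ for which (x,σ) moves. The average of |Λ_x| + |Λ_y| over edges is at most 2γ. For an edge e = (x,y), the gadget with B = Λ_y forces some σ ∈ Λ_x to have π_e(σ) ∈ Λ_y. In particular, all these sets are nonempty.

Label each x independently and uniformly from Λ_x. The edge (x,y) is satisfied with probability at least

$$\frac1{|\Lambda_x||\Lambda_y|}\ \ge\ \frac4{(|\Lambda_x|+|\Lambda_y|)^2}.$$

By convexity, the expected satisfied fraction is at least γ⁻² > δ. Thus MCM(Γ) is γ-hard for every γ > 1, and Lemma 2 applies. ∎

### Proof of Theorem (5)

**If Γ_S is orderable, then S is Robinsonian.** Create points e₁, …, e_k with Π(e_a) = a, and impose every R_{t,0} on every pair of them. By the hypothesis on S, this forces them into a common cluster. For all t, a, c, add a point y_{t,a,c} with initial label a, joined to e₁ by the relation R_{t,θ} with θ = S_t[a,c].

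Constant clusterings are feasible, so all points are active. Moreover,

$$\{y_{t,a,c},e_b\}\text{ is keepable}\iff S_t[a,b]\le S_t[a,c].$$

Necessity is the constraint on y_{t,a,c}. For sufficiency, put all other points in cluster b.

Consider the partial order given by orderability. No two of the points e_a can be kept together, so they form a chain, which orders the clusters. Suppose that b lies between a and c in this order and that S_t[a,b] > S_t[a,c]. Then y_{t,a,c} is comparable to e_b, and by transitivity to e_a or e_c. But it forms a keepable pair with each of those two points, a contradiction. Exchanging a and c gives the other inequality in (1).

**If MCM(Γ_S) is γ-hard, so is Split(S).** Take a weighted instance of MCM(Γ_S). Choose Δ larger than every entry of S. Assign a different multiple of 2Δ, called its *site*, to each point and each constraint. Set all coordinates of an original point equal to its site.

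For a constraint R_{t,θ}(p,q) with site z, add two companions p′ and q′ of weight zero and with any initial labels. On feature t, place them at z and z+θ. On every other feature, they copy p and q respectively.

Every pair of distinct clusters has a positive split on some feature other than t. A feasible clustering must therefore put p′ with p and q′ with q. Feature t then enforces exactly R_{t,θ}(p,q).

There are no further restrictions. Coordinates belonging to different sites differ by more than Δ, and all points at the site of p are already in its cluster. The weighted optimum is therefore unchanged.

**Conclusion.** If S is not Robinsonian, then Γ_S is not orderable. The proof of Theorem (1) shows that MCM(Γ_S) is γ-hard for some γ > 1. If Γ_S has no NU polymorphism, the proof of Theorem (3) shows that it is γ-hard for every γ. In both cases the construction above and Lemma 2 give the stated hardness of Split(S).

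Finally, every instance of Split(S) is an instance of MCM(Γ_S). For each p, q, t, impose R_{t,θ}(p,q), where θ is the largest entry of S_t not exceeding |X[p,t] − X[q,t]|. Theorem (3) then gives the approximation in (b). ∎
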